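# The Price of Linearity in Quadratic Decomposable Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic decomposable submodular function minimization (QDSFM) underlies semi-supervised learning and PageRank on hypergraphs. Its solution depends linearly on the input for graphs, but not for hypergraphs. We ask how much is lost by insisting on a linear map, which may depend on the whole hypergraph in any way. We determine the worst-case ratio of objective values exactly, for every component function. The ratio is the same for QDSFM and for its conic dual, and it is attained by one linear system assembled component by component. For hyperedges of even size $k$ it equals $(1+\sqrt{k/2})^2/4$, and a suitably weighted clique expansion is optimal among all linear maps. For directed hyperedges it is infinite. A loss of $k^{1-\epsilon}$ already occurs on hypergraphs of polynomial size with inputs in $\{-1,0,1\}^N$, whereas for Gaussian inputs the loss is only $O(\log k)$.

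## 1 Introduction

A set function $F$ is submodular if $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$ for all $S,S'$. Its Lovász extension $f$ is convex and measures how much a vector varies on the ground set. Li, He and Milenkovic [1] introduced the QDSFM problem

$$\min_x\ \|x-a\|_W^2+\sum_{r\in[R]}[f_r(x)]^2,$$

in which the functions $f_r$ describe a hypergraph and the vector $a$ carries labels or a seed distribution. For a graph, the minimizer is $Ta$ for a fixed matrix $T$. Solutions can then be precomputed, superposed and updated one label at a time. For a hypergraph, the minimizer is in general a nonlinear function of $a$.

The usual way to restore linearity is to replace each hyperedge by a clique [2, 3], and much is known about what this does to the regularizer. Ihler et al. [4] showed that graphs cannot reproduce hypergraph cuts exactly. Frankle and Karp [5] proposed the clique weight $(2/k)^{3/2}$ for approximating the squared span of $k$ points. Li and Milenkovic [6] bounded the cut distortion of clique expansions of submodular hyperedges. Louis [7] showed that, under the Small-Set Expansion hypothesis, no efficiently computable matrix obeys a Cheeger inequality for hypergraphs. On the nonlinear side, the experiments in [8, 1] found QDSFM more accurate than clique expansion, and Yoshida [9] recently solved it for undirected hypergraphs in almost-linear time per input.

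These results concern the approximation of the regularizer, or the solution for a single input. Here we ask how well the *solution map* can be approximated by a linear one. The linear map need not come from a graph or from a quadratic objective. It may be dense, have entries of both signs, and take unlimited time to compute. To our knowledge, the only guarantee previously available is the distortion of the regularizer, which is $k/2$ for hyperedges of even size $k$, and no lower bound against all linear maps has been stated.

Related questions appear in other fields. Linear near-minimizers are studied in interpolation theory as quasi-linearizability [10], and for Sobolev norms on trees by Fefferman and Klartag [11]. The dual form of our question is one of oblivious routing [12], where Hajiaghayi et al. [13] proved polynomial lower bounds for node congestion.

We make four contributions. First, we define a constant $\lambda(F)$ from the base polytope of one component, and give a linear map that is within a factor $\lambda(F)^2$ of optimal for both QDSFM and its dual. Second, we prove that no linear map has a better worst-case factor for either problem, and we evaluate $\lambda(F)$ for all cardinality-based functions. Third, we give a nearly matching lower bound on hypergraphs of polynomial size, using only label vectors as inputs. Finally, we show that the loss is polylogarithmic for Gaussian inputs. All proofs are in the Supplement.

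## 2 Notation and Problem Formulation

A *component* is a nonzero submodular function $F:2^{[k]}\to\mathbb R_{\ge0}$ with $F(\emptyset)=F([k])=0$. The condition $F([k])=0$ makes the Lovász extension nonnegative, as the dual in [1] requires. Write $y(S)=\sum_{i\in S}y_i$. The base polytope is $B=\{y: y(S)\le F(S)\ \forall S,\ y([k])=0\}$. If $x_{i_1}\ge\dots\ge x_{i_k}$, then

$$f(x)=\max_{y\in B}\langle y,x\rangle=\sum_{j<k}F(\{i_1,\dots,i_j\})(x_{i_j}-x_{i_{j+1}}).\tag{1}$$

Let $X\subseteq\mathbf 1^\perp$ be the linear span of $B$ and $\Pi$ the orthogonal projection onto $X$, so that $f(x)=f(\Pi x)$. Let $\gamma(y)=\min\{\phi\ge0:y\in\phi B\}$, with $\min\emptyset=\infty$. The epigraph of $\gamma$ is the cone used in [1].

We call $F$ *two-sided* if $F(S)=0$ implies $F(\bar S)=0$, where $\bar S=[k]\setminus S$. Symmetric functions, which satisfy $F(S)=F(\bar S)$, are two-sided. For two-sided $F$, formula (1) shows that $f(x)=0$ implies $f(-x)=0$, and hence $x\perp X$. Therefore $f$ and $\gamma$ are finite and positive on $X\setminus\{0\}$ and polar to each other. For $y\in X$, $g\in\mathbb R^k$ and $t>0$,

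$$\langle y,g\rangle\le\gamma(y)f(g),\qquad \gamma(y)^2=\max_{g\in X}\left[2t\langle y,g\rangle-t^2f(g)^2\right].\tag{2}$$

An *instance* consists of a positive diagonal matrix $W\in\mathbb R^{N\times N}$ and components $F_1,\dots,F_R$, each placed on an ordered tuple of distinct vertices. Let $A_rx$ be the restriction of $x$ to the $r$-th tuple. Put $\|x\|_W^2=x^TWx$ and $\operatorname{div}y=\sum_rA_r^Ty_r$. The primal and dual objectives are

$$J_a(x)=\|x-a\|_W^2+\sum_rf_r(A_rx)^2,\qquad G_a(y)=\|\operatorname{div}y-Wa\|_{W^{-1}}^2+\sum_r\gamma_r(y_r)^2.\tag{3}$$

Up to scaling, $G_a$ is the dual of [1, Lemma 4.1] with the variables $\phi_r$ minimized out. The minima satisfy $J_a^*+G_a^*=\|a\|_W^2$, so a multiplicative guarantee for one problem does not automatically transfer to the other.

A *linear filter* is a matrix $T$ that may depend on the instance but not on $a$. It is *$C$-competitive* if $J_a(Ta)\le CJ_a^*$ for all $a$. We study

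$$\operatorname{price}(F)=\sup_{\text{instances}}\ \inf\{C:\text{ some linear filter is }C\text{-competitive}\},$$

where the supremum is over instances whose components are positive multiples of $F$. The dual price $\operatorname{price}^*(F)$ is defined in the same way from $G_a$ and linear maps $a\mapsto y\in\prod_rX_r$.

## 3 Applications

***Semi-supervised learning.*** Here $a\in\{-1,0,1\}^N$ records negative, missing and positive labels. Clique and star expansions, label propagation, and diffusion kernels of random walks on the hypergraph are all linear filters. So is the baseline InvLap of [1], with any parameters tuned to the hypergraph. The price bounds how well any of these methods can optimize the QDSFM objective in the worst case.

***PageRank.*** Here $W=\beta D$ and $a=D^{-1}s$, where $D$ is the degree matrix and $s$ is the seed distribution. On graphs, personalized PageRank vectors can be assembled from precomputed ones [14]. A linear filter is exactly a table with one vector per seed, combined by superposition.

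Table 1 gives the price for the components used in [1]. Its entries follow from Theorem 4.3 and Corollary 4.4.

| Component | $F(S)$ for $\lvert S\rvert=j$, $0<j<k$ | Primal and dual price |
|---|---|---|
| Edge | $1$ | $1$ |
| Hyperedge, $k=3$ | $1$ | $(1+2/\sqrt3)^2/4\approx1.16$ |
| Hyperedge, $k$ even | $1$ | $(1+\sqrt{k/2})^2/4$ |
| Linear penalty, $k$ even | $\min\{j,k-j\}$ | $(1+\sqrt{k-1})^2/4$ |
| Power penalty, fixed $\theta\in(0,1)$, $\theta\ne\frac12$ | $\min\{j,k-j\}^\theta$ | $\Theta(k^{\lvert2\theta-1\rvert})$ |
| Square-root penalty | $\min\{j,k-j\}^{1/2}$ | $(\frac18+o(1))\ln k$ |
| Directed hyperedge, head $\ne$ tail | not two-sided | $\infty$ |

*Table 1: The price of linearity. For the hyperedges of size 20 in the synthetic experiments of [1], it is about 4.33.*

## 4 An Optimal Linear Filter for the QDSFM Problem

At an optimum, each dual variable $y_r$ is a nonlinear function of $p=A_rx$ and attains equality in the Fenchel–Young inequality $2\langle p,y\rangle\le f(p)^2+\gamma(y)^2$. We measure how close to equality a linear rule $y=Qp$ can come. For two-sided $F$, let $\lambda(F)$ be the least $\lambda>0$ for which some matrix $Q=\Pi Q\Pi$ satisfies

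$$f(p)^2+\gamma(Qp)^2\le2\lambda\langle p,Qp\rangle\qquad\text{for all }p\in\mathbb R^k.\tag{4}$$

The matrix $Q$ need not be symmetric. The minimum exists, because $Q=\Pi$ is feasible for large $\lambda$ and (4) bounds $\|Q\|$ in terms of $\lambda$. By (2), $\lambda(F)\ge1$. Replacing $Q$ by $t^2Q$ shows that $\lambda(tF)=\lambda(F)$ for $t>0$.

The constant has a dual description. An *uncorrelated pair* is a finitely supported random pair $(p,u)\in X\times X$, not identically zero, with $\mathbb E[up^T]=0$. It is *centered* if $\mathbb Ep=\mathbb Eu=0$.

**Lemma 4.1.** If $F$ is two-sided, then

$$\lambda(F)^2=\sup\frac{\mathbb Ef(p)^2}{\mathbb Ef(p+u)^2},$$

where the supremum is over uncorrelated pairs. Restricting it to centered pairs does not change its value.

The matrices from (4) define the following filter.

> **Algorithm 1: A Linear Filter for (3)**
>
> 1: For each $r$, choose $Q_r$ satisfying (4) with $\lambda=\lambda(F_r)$.
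>
> 2: Solve $\left(W+\sum_rA_r^TQ_rA_r\right)x=Wa$.
>
> 3: Return $x$ and $y_r=Q_rA_rx$ for $r\in[R]$.

**Theorem 4.2.** Suppose that all components are two-sided, and let $\lambda=\max_r\lambda(F_r)$. For every $a$, the output of Algorithm 1 satisfies $J_a(x)\le\lambda^2J_a^*$ and $G_a(y)\le\lambda^2G_a^*$.

Step 1 treats each component in isolation. Our main result is that knowledge of the entire instance cannot improve the worst case.

**Theorem 4.3.** If $F$ is two-sided, then

$$\operatorname{price}(F)=\operatorname{price}^*(F)=\lambda(F)^2.$$

More precisely, for every $1\le C<\lambda(F)^2$ there are an instance made of unweighted copies of $F$ and a finitely supported random input $a$ such that $\mathbb EJ_a(Ta)>C\,\mathbb EJ_a^*$ for every matrix $T$. The same holds for the dual. In both cases one may take $W=I$, or $W$ proportional to $D$. If $F$ is not two-sided, both prices are infinite.

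Since the input distribution is fixed, randomizing the filter does not help. The lower bound also covers every nonlinear map that is differentiable at $a=0$: by homogeneity, the derivative of a $C$-competitive map is a $C$-competitive linear filter.

To evaluate $\lambda(F)$, let $d(F)$ be the least $d$ such that some Euclidean norm $|\cdot|$ on $X$ satisfies $|x|\le f(x)\le d|x|$. Approximating $f^2$ by the best quadratic form gives the standard guarantee $d(F)^2$.

**Corollary 4.4.** Let $F$ be two-sided and $d=d(F)$.

1. One has $\frac14(d+d^{-1})^2\le\operatorname{price}(F)\le\frac14(d+1)^2$.
2. Suppose that $F(S)=\omega(|S|)$, and put
$$M^2=\sum_{j=1}^k(\omega(j)-\omega(j-1))^2,\qquad \mu^2=\min_{0<j<k}\frac{k\,\omega(j)^2}{j(k-j)}.$$
Then $d=M/\mu$ and $\operatorname{price}(F)=\frac14(1+M/\mu)^2$. An optimal matrix in (4) is $Q=\mu M\,\Pi$, the Laplacian of the clique with edge weight $\mu M/k$.

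The bounds in part 1 are always within a factor $1.46$ of each other. For symmetric $F$, John's theorem [15] gives $d\le\sqrt{k-1}$. Hence, for even $k$, the linear penalty in Table 1 has the largest price of all symmetric components.

For a hyperedge of even size, $M^2=2$ and $\mu^2=4/k$, so the clique weight is $(2/k)^{3/2}$. This is the weight of [5]. Its guarantee is asymptotically four times better than the distortion bound $k/2$, and no linear map improves on it.

## 5 Constructing the Hard Instances

The lower bound in Theorem 4.3 turns an uncorrelated pair from Lemma 4.1 into an instance. Converting the dual of a local inequality into a tight example is the strategy of Roughgarden's work on the price of anarchy [16]. The difficulty here is that a filter sees the whole input, so the absence of correlation has to hold globally.

Let $\mathcal H_m$ be the instance with vertex set $[k]^m$ and one copy of $F$ on each axis-parallel line $e$, ordered by the coordinate that varies.

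**Lemma 5.1.** Let $F$ be two-sided. Let $(p,u)$ be a centered uncorrelated pair with $u\not\equiv0$ and $\|u\|_\infty\le1$, and let $\xi\in X$ be a function of $(p,u)$. For each $m$ there are jointly distributed, finitely supported random vectors $c\in\mathbb R^{[k]^m}$ and $P_e,\psi_e\in X$, indexed by the lines of $\mathcal H_m$, with the following properties.

- (a) $\mathbb E[(\operatorname{div}\psi)P_e^T]=0$ for every $e$.
- (b) $\mathbb E\sum_ef(P_e+A_ec)^2=\mathbb Ef(p+u)^2$, and $\mathbb E\|c\|^2\to0$ as $m\to\infty$.
- (c) As $m\to\infty$,
$$\mathbb E\sum_e\gamma(\psi_e)^2\to\mathbb E\gamma(\xi)^2,\qquad \mathbb E\sum_e\langle\psi_e,P_e\rangle\to\mathbb E\langle\xi,p\rangle,\qquad \mathbb E\sum_e\langle\psi_e,A_ec\rangle\to\mathbb E\langle\xi,u\rangle.$$

For the dual problem, the input $a=\operatorname{div}\psi$ on $\mathcal H_m$ is already hard. For the primal problem, we need an input whose restrictions to the components are the vectors $P_e$, up to constants. We obtain one by passing to a large box in a lattice cover of $\mathcal H_m$ and taking $a$ linear in the lattice coordinate. As in periodic homogenization [17], $c$ then acts as a corrector that lowers the energy. It depends nonlinearly on $a$, and $\psi$ certifies that no linear corrector can replace it.

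These primal instances are very large and their inputs are real-valued. For hyperedge cuts, both features can be removed at a small loss in the exponent.

**Theorem 5.2.** Let $q$ be a prime power, $h\ge1$ an integer, and $k=q^h$. There is a regular $k$-uniform hypergraph, with repeated hyperedges and $N\le k^{(h+1)^{h+1}}$ vertices, with the following property. If $W=I$ and $J_a(Ta)\le CJ_a^*$ for all $a\in\{-1,0,1\}^N$, then

$$C\ge\frac{k^{1-3/h}}{36(h+2)^2}.$$

Taking a fixed $h>3/\epsilon$ gives a loss of at least $k^{1-\epsilon}$ for large $q$, on polynomially many vertices.

In this hypergraph $W=\beta D$ with $\beta=\Theta(1/k)$. A small $\beta$ is necessary for a large loss. Indeed, hyperedge cuts satisfy $f(A_ra)\le f(A_rx)+\sqrt2\|A_r(a-x)\|$, so by Cauchy–Schwarz the identity is $(1+2/\beta)$-competitive.

## 6 Extension to Gaussian Inputs

The hard inputs above are far from Gaussian. For Gaussian inputs, Pisier's inequality [18] shows that linearity costs much less.

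**Theorem 6.1.** Suppose that all components are symmetric and have at most $k$ elements. Let $a$ be a centered Gaussian vector with any covariance. Then some linear filter, depending on the covariance, satisfies $\mathbb EJ_a(Ta)\le O(\log^2k)\,\mathbb EJ_a^*$. For hyperedge cuts the factor is $O(\log k)$, and it cannot be made $o(\log k/\log\log k)$.

We do not close this last gap. We also do not know whether the exact primal constant of Theorem 4.3 can be approached on instances of polynomial size.

---

# Supplement

## A Proofs for the Linear Filter

### A.1 Proof of Lemma 4.1

Write $\lambda=\lambda(F)$. An uncorrelated pair has $\mathbb E\|p+u\|^2=\mathbb E\|p\|^2+\mathbb E\|u\|^2>0$, so the denominator is positive. Let $Q$ satisfy (4). Since $\mathbb E\langle u,Qp\rangle=0$, inequalities (4) and (2) give

$$\mathbb Ef(p)^2+\mathbb E\gamma(Qp)^2\le2\lambda\,\mathbb E\langle p+u,Qp\rangle\le\mathbb E\gamma(Qp)^2+\lambda^2\,\mathbb Ef(p+u)^2.$$

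Hence the supremum is at most $\lambda^2$. Taking $u=0$ shows that it is at least $1$.

Now let $1\le C<\lambda^2$, and consider the compact convex set

$$\mathcal K=\operatorname{conv}\left\{\left(up^T,\ f(p)^2-Cf(p+u)^2\right):p,u\in X,\ \|p\|^2+\|u\|^2=1\right\}.$$

Suppose that $\mathcal K$ misses the ray $\{0\}\times[0,\infty)$. Strict separation gives a matrix $Z=\Pi Z\Pi$ and a number $s\ge0$ such that

$$\langle u,Zp\rangle+s\left[f(p)^2-Cf(p+u)^2\right]<0$$

on the unit sphere of $X\times X$. Setting $u=0$ shows that $s>0$. Put $Q=Z/(2s\sqrt C)$ and $g=p+u$. By homogeneity, for all $p,g\in X$,

$$f(p)^2+2\sqrt C\langle g,Qp\rangle-Cf(g)^2\le2\sqrt C\langle p,Qp\rangle.$$

Maximizing over $g$ with (2) yields (4) with constant $\sqrt C<\lambda$, a contradiction. So $\mathcal K$ meets the ray. The corresponding convex combination is an uncorrelated pair with ratio at least $C$.

To center a pair, multiply both vectors by an independent scalar $\eta$ that equals $1$ with probability $\delta/(1+\delta)$ and $-\delta$ otherwise. Then $\mathbb E\eta=0$, so the new pair is centered and uncorrelated. Its ratio is

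$$\frac{\mathbb Ef(p)^2+\delta\,\mathbb Ef(-p)^2}{\mathbb Ef(p+u)^2+\delta\,\mathbb Ef(-p-u)^2},$$

which tends to the original ratio as $\delta\to0$. ∎

### A.2 Proof of Theorem 4.2

By (4), $\langle p,Q_rp\rangle\ge0$. Hence the matrix in Step 2 is invertible, and (4) holds for every $r$ with the common constant $\lambda\ge1$. Step 2 says that $\operatorname{div}y=W(a-x)$.

For the primal bound, let $z$ be arbitrary and put $H=\|x-a\|_W^2+\sum_r\gamma_r(y_r)^2$. Then

$$
\begin{aligned}
J_a(x)+H&\overset{1)}{\le}2\lambda\Big[\|x-a\|_W^2+\sum_r\langle y_r,A_rx\rangle\Big]\\
&\overset{2)}{=}2\lambda\Big[\langle x-a,W(z-a)\rangle+\sum_r\langle y_r,A_rz\rangle\Big]\overset{3)}{\le}H+\lambda^2J_a(z).
\end{aligned}
$$

Here 1) uses (4) and $\lambda\ge1$, 2) uses $\operatorname{div}y=W(a-x)$, and 3) applies (2) and its Euclidean analogue term by term.

For the dual bound, note that $G_a(y)=\|x\|_W^2+\sum_r\gamma_r(y_r)^2$. Given any $y'\in\prod_rX_r$, put $x'=a-W^{-1}\operatorname{div}y'$, so that $G_a(y')=\|x'\|_W^2+\sum_r\gamma_r(y'_r)^2$. With $H'=\|x\|_W^2+\sum_rf_r(A_rx)^2$, the same three steps give

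$$G_a(y)+H'\le2\lambda\langle x,Wx+\operatorname{div}y\rangle=2\lambda\langle x,Wx'+\operatorname{div}y'\rangle\le H'+\lambda^2G_a(y').\qquad∎$$

## B Proofs for the Exact Price

### B.1 Proof of Lemma 5.1

Let $(p_j,u_j,\xi_j)$, $j\in[m]$, be independent copies of $(p,u,\xi)$. Put

$$\tilde u_j=\mathbf 1+u_j\ge0,\qquad s=\mathbb E\|u\|^2>0,\qquad\sigma=\mathbb E\|\tilde u_j\|^2=k+s,\qquad\nu=(m\sigma^{m-1})^{-1/2}.$$

For $b\in\mathbb R^k$, define a vector on $[k]^m$ by

$$\iota_j(b)=\nu\,\tilde u_1\otimes\dots\otimes\tilde u_{j-1}\otimes b\otimes\tilde u_{j+1}\otimes\dots\otimes\tilde u_m.$$

If the line $e$ has direction $j$, then $A_e\iota_j(b)=\alpha_eb$, where $\alpha_e\ge0$ is independent of the $j$-th copy. The lines of each direction contribute $\nu^2\sigma^{m-1}=1/m$ to $\mathbb E\sum_e\alpha_e^2$, so this sum is $1$. For $e$ of direction $j$, set

$$P_e=\alpha_ep_j,\qquad\Xi_e=\alpha_e\xi_j,\qquad\text{and let}\quad c=\nu\,\tilde u_1\otimes\dots\otimes\tilde u_m.$$

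Then $A_ec=\alpha_e(\mathbf 1+u_j)$ and $\mathbb E\|c\|^2=\sigma/m$. Positive homogeneity gives (b). It also shows that the three limits in (c) are exact equalities if $\psi$ is replaced by $\Xi$. We now correct $\Xi$ slightly to obtain (a).

**Isolating the correlated part.** Let $K=\mathbb E[\xi p^T]\,\mathbb E[pp^T]^+$, so that $Kp$ is the least-squares linear predictor of $\xi$. Then $Kp\in X$, $\mathbb E[(\xi-Kp)p^T]=0$ and $\mathbb E\|Kp\|^2\le\mathbb E\|\xi\|^2$. Write

$$\operatorname{div}\Xi=\sum_j\iota_j(\xi_j-Kp_j)+\zeta,\qquad\zeta=\sum_j\iota_j(Kp_j).$$

Suppose that $b_j$ and $b_i'$ are functions of the $j$-th and $i$-th copies. By independence, $\mathbb E[\iota_j(b_j)\iota_i(b'_i)^T]$ is $\nu^2$ times a Kronecker product of $m$ matrices. The $i$-th factor is $\mathbb E[\tilde u_ib_i'^T]$ if $i\ne j$, and $\mathbb E[b_ib_i'^T]$ if $i=j$. Since the pair is centered and uncorrelated, $\mathbb E[\tilde u_ip_i^T]=0$. Therefore

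$$\mathbb E\left[\iota_j(\xi_j-Kp_j)\,\iota_i(p_i)^T\right]=0\quad\text{for all }i,j,\tag{5}$$

$$\mathbb E\left[\iota_j(Kp_j)\,\iota_i(Kp_i)^T\right]=0\quad\text{for }i\ne j.\tag{6}$$

**Removing it.** Let $L=\sum_eA_e^T\Pi A_e$. This operator is the sum over $j$ of $\Pi$ acting on the $j$-th tensor factor. Expand each factor $\tilde u_i=\mathbf 1+u_i$ in $\iota_j(Kp_j)$. The resulting $2^{m-1}$ terms are mutually orthogonal. A term with $l$ factors $u_i$ lies in the eigenspace of $L$ with eigenvalue $l+1$, and its mean squared norm is $\nu^2s^lk^{m-1-l}\,\mathbb E\|Kp\|^2$.

In particular, $\zeta$ lies in the range of $L$. Hence $\eta_e=\Pi A_eL^+\zeta$ satisfies $\operatorname{div}\eta=\zeta$. Moreover,

$$
\begin{aligned}
\mathbb E\sum_e\|\eta_e\|^2=\mathbb E\,\zeta^TL^+\zeta
&\overset{1)}{=}m\nu^2\,\mathbb E\|Kp\|^2\sum_{l=0}^{m-1}\binom{m-1}{l}\frac{s^lk^{m-1-l}}{l+1}\\
&\overset{2)}{\le}\frac{\sigma}{ms}\,\mathbb E\|\xi\|^2,
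\end{aligned}\tag{7}
$$

where 1) uses (6), and 2) holds because the sum equals $(\sigma^m-k^m)/(ms)$.

Set $\psi=\Xi-\eta$. Then $\operatorname{div}\psi=\sum_j\iota_j(\xi_j-Kp_j)$. Every entry of $P_e$ is an entry of some $\iota_i(p_i)$, so (5) gives (a). Finally, (7) tends to zero. Thus (c) follows from the equalities for $\Xi$, the Cauchy–Schwarz inequality, and the Lipschitz continuity of $\gamma$ on $X$. ∎

### B.2 Proof of Theorem 4.3

Suppose first that $F$ is two-sided. Both prices are at least $1$, and by Theorem 4.2 they are at most $\lambda(F)^2$. Fix $1\le C<\lambda(F)^2$. For $x\in X$, let $b^*(x)\in B$ be a maximizer in (1).

**The dual problem.** The definition of an uncorrelated pair is symmetric in its two vectors. So Lemma 4.1 gives a centered pair with

$$\mathbb Ef(u)^2>C\,\mathbb Ef(p+u)^2.$$

Rescale it so that $\|u\|_\infty\le1$. Apply Lemma 5.1 with $\xi=f(u)b^*(u)$, for which $\langle\xi,u\rangle=f(u)^2$ and $\gamma(\xi)\le f(u)$.

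Take the instance $\mathcal H_m$ with $W=I=D/m$, and the input $a=\operatorname{div}\psi$. By (c),

$$\mathbb EG_a^*\le\mathbb EG_a(\psi)\le\mathbb Ef(u)^2+o(1).$$

Let $y$ be any linear function of $a$. By (a), $\mathbb E\langle y_e,P_e\rangle=0$ for every $e$. Hence, by (2), Cauchy–Schwarz and (b),

$$
\begin{aligned}
\mathbb E\langle a,c\rangle&=\mathbb E\langle a-\operatorname{div}y,c\rangle+\mathbb E\sum_e\langle y_e,P_e+A_ec\rangle\\
&\le\left(\mathbb EG_a(y)\right)^{1/2}\left(\mathbb E\|c\|^2+\mathbb Ef(p+u)^2\right)^{1/2}.
\end{aligned}
$$

The left side tends to $\mathbb Ef(u)^2$ by (c). Therefore

$$\mathbb EG_a(y)\ge\frac{(\mathbb Ef(u)^2)^2}{\mathbb Ef(p+u)^2}-o(1),$$

with an error term that does not depend on the filter. For large $m$ this exceeds $C\,\mathbb EG_a^*$.

**The primal problem.** Take a centered pair with $\mathbb Ef(p)^2>C\,\mathbb Ef(p+u)^2$ and $\|u\|_\infty\le1$. Since $C\ge1$, we have $u\not\equiv0$. Apply Lemma 5.1 with $\xi=f(p)b^*(p)$, and put

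$$\Gamma=\mathbb E\sum_e\left[2\langle\psi_e,P_e\rangle-\gamma(\psi_e)^2\right],\qquad\Delta=\mathbb E\|c\|^2+\mathbb Ef(p+u)^2.$$

By (c), $\Gamma\ge\mathbb Ef(p)^2-o(1)$. Using (b), we may therefore fix $m$ so that $\Gamma>C\Delta$.

Let $\mathcal I$ be the set of pairs $(e,i)$, where $e$ is a line of $\mathcal H_m$ and $i\in[k]$. Let $n=|\mathcal I|$, and let $\delta_{e,i}$ be the unit vectors of $\mathbb Z^{\mathcal I}$. Choose a large integer $\ell$. For each line $e=(v_1,\dots,v_k)$ and each $z\in[\ell]^{\mathcal I}$, place a copy of $F$ on the tuple

$$\big((v_1,z+\delta_{e,1}),\dots,(v_k,z+\delta_{e,k})\big).$$

The vertices of the new instance are the points that occur in these tuples. They lie in $[k]^m\times[\ell+1]^{\mathcal I}$ and have degrees between $1$ and $m$. Take $W=I$ or $W=D/m$. In both cases the diagonal entries of $W$ lie in $[1/m,1]$.

Regard $P=(P_e)_e$ as a vector in $\mathbb R^{\mathcal I}$, and use the input

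$$a(v,z)=\langle P,z\rangle.$$

Its restriction to the tuple $(e,z)$ is $\langle P,z\rangle\mathbf 1+P_e$. By (b), the candidate $x(v,z)=a(v,z)+c(v)$ gives

$$\mathbb EJ_a^*\le(\ell+1)^n\Delta.\tag{8}$$

Now let $T$ be any matrix. The vector $w=Ta-a$ is a linear function of $P$. On the tuple $(e,z)$, apply the inequality $f(g)^2\ge2\langle\psi_e,g\rangle-\gamma(\psi_e)^2$ from (2). Since $\psi_e\perp\mathbf 1$, summation gives

$$\mathbb EJ_a(Ta)\ge\ell^n\Gamma+\sum_{(v,z)}\mathbb E\left[2b(v,z)w(v,z)+\frac{w(v,z)^2}{m}\right].$$

Here $b(v,z)$ is the sum of $\psi_e(i)$ over those $(e,i)$ for which $v$ is the $i$-th vertex of $e$ and $z-\delta_{e,i}\in[\ell]^{\mathcal I}$.

If $z\in\{2,\dots,\ell\}^{\mathcal I}$, then $b(v,z)=(\operatorname{div}\psi)(v)$. By (a), $\mathbb E[b(v,z)w(v,z)]=0$, so the corresponding summand is nonnegative. There are $O(\ell^{n-1})$ other vertices. Each contributes at least $-m\,\mathbb E\,b(v,z)^2$, which is bounded independently of $\ell$ and $T$. Hence

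$$\mathbb EJ_a(Ta)\ge\ell^n\Gamma-O(\ell^{n-1})$$

uniformly in $T$. Together with (8) and $\Gamma>C\Delta$, this proves the claim for large $\ell$.

**Components that are not two-sided.** Suppose that $F(S)=0<F(\bar S)$. Take one copy of $F$ and $W=\beta I$.

The input $\mathbf 1_S$ has optimum $0$, so a competitive filter must satisfy $T\mathbf 1_S=\mathbf 1_S$. On the input $-\mathbf 1_S$ it then pays $f(-\mathbf 1_S)^2=F(\bar S)^2$, while $x=0$ pays $\beta|S|$.

For the dual, choose $a\in B$ with $a(\bar S)=F(\bar S)$. A competitive filter maps $\pm a$ to $\pm y$ with $\gamma(\pm y)<\infty$. As $F(S)=0$, this forces $y(S)=0$. Therefore $G_a(y)\ge\|y-\beta a\|^2/\beta\ge\beta F(\bar S)^2/|S|$, while $G_a(\beta a)\le\beta^2$.

Both ratios diverge as $\beta\to0$. ∎

### B.3 Proof of Corollary 4.4

By Theorem 4.3, it suffices to estimate $\lambda=\lambda(F)$.

**Upper bound in part 1.** Suppose that $|x|^2=\langle x,Hx\rangle$ with $H=\Pi H\Pi$ symmetric, and that $\mu|x|\le f(x)\le M|x|$ on $X$ for some $\mu,M>0$. Put $\rho=M/\mu$ and $Q=\mu MH$. For $p,g\in X$, let $g'=2p-g$. Then $|g'|^2=|g|^2+4\langle p-g,Hp\rangle$, so

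$$f(g')^2/\rho\le\mu M|g'|^2\le\rho f(g)^2+4\langle p-g,Qp\rangle.$$

Put $t=(1+\rho)/2$. Convexity and Cauchy–Schwarz give

$$f(p)^2\le\tfrac14\big(f(g)+f(g')\big)^2\le\tfrac{1+\rho}{4}\big(f(g)^2+f(g')^2/\rho\big)\le t^2f(g)^2+2t\langle p-g,Qp\rangle.$$

Optimizing over $g$ with (2) shows that $Q$ satisfies (4) with constant $t$. For the best Euclidean norm, $\rho=d$.

**Lower bound in part 1.** Let $Q$ satisfy (4). For $p\in X\setminus\{0\}$, put $s=f(p)^2/\langle p,Qp\rangle$. Since $\gamma(Qp)\ge\langle p,Qp\rangle/f(p)$, inequality (4) gives $s+s^{-1}\le2\lambda$. Hence $s\in[\tau^{-1},\tau]$, where $\tau\ge1$ solves $\tau+\tau^{-1}=2\lambda$. The Euclidean norm $|p|^2=\langle p,Qp\rangle/\tau$ then shows that $d\le\tau$, and so $d+d^{-1}\le2\lambda$.

**Part 2.** The function $\omega$ is concave and positive on $\{1,\dots,k-1\}$, so $X=\mathbf 1^\perp$. The vector with entries $y_j=\omega(j)-\omega(j-1)$ is nonincreasing and has norm $M$. By (1), $f(x)=\langle y,x\rangle$ for nonincreasing $x$. Since $f$ is invariant under permutations, $f(x)\le M\|x\|$ for all $x$.

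Also by (1), every $x\in X$ can be written as $\sum_jt_j\Pi\mathbf 1_{S_j}$ with $t_j\ge0$, $|S_j|=j$ and $f(x)=\sum_jt_j\omega(j)$. As $\|\Pi\mathbf 1_{S_j}\|^2=j(k-j)/k$, the triangle inequality gives $f(x)\ge\mu\|x\|$. Thus $d\le M/\mu$, and $Q=\mu M\,\Pi$ satisfies (4) with constant $(1+M/\mu)/2$.

For the reverse bound, let $j$ attain the minimum defining $\mu$, and put

$$g=\frac{\Pi\mathbf 1_{[j]}}{\|\Pi\mathbf 1_{[j]}\|},\qquad g'=\frac yM.$$

Both are nonincreasing unit vectors, so $f(g)=\mu$ and $f(g+g')=\mu+M$. For a uniformly random permutation matrix $\pi$, let

$$p=\pi(g+g')/2,\qquad u=\pi(g-g')/2.$$

The matrix $\mathbb E[up^T]$ commutes with all permutations and annihilates $\mathbf 1$, so it is a multiple of $\Pi$. Its trace is $(\|g\|^2-\|g'\|^2)/4=0$, so the pair is uncorrelated. Lemma 4.1 gives $\lambda\ge(\mu+M)/(2\mu)$. Combined with $\lambda\le(1+d)/2\le(1+M/\mu)/2$, this proves both equalities.

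Finally, $\langle x,\Pi x\rangle=\frac1k\sum_{i<j}(x_i-x_j)^2$, which identifies $Q$ as a clique Laplacian. ∎

## C Proof of Theorem 5.2

We construct nested classes of vertices, starting from singletons. We then show that a competitive filter places little row mass on a singleton, gains little from one class to the next, and yet must place mass close to $1$ on the largest class.

### C.1 The Hypergraph

Let $r_1=h$ and $r_{j+1}=h(r_j+1)$. The vertices are the tuples

$$v=(v_1,\dots,v_{h+1})\in\mathbb F_q^{r_1}\times\dots\times\mathbb F_q^{r_{h+1}}.$$

By induction $r_j/h\le(h+1)^{j-1}$, which gives the bound on $N$. For $j\in[h]$, write

$$v_{j+1}=(\theta_j,U_j)\in\mathbb F_q^h\times\mathbb F_q^{h\times r_j},\qquad Y_j(v)=U_j+\theta_jv_j^T.$$

The hyperedges come in $h+1$ levels.

- A hyperedge of level $0$ is obtained by fixing all blocks except $v_1$.
- A hyperedge of level $j\in[h]$ is obtained by fixing all blocks except $v_{j+1}$, and also fixing $Y_j(v)$. It has one vertex for each value of $\theta_j$.

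Each level partitions the vertices into $N/k$ hyperedges of size $k$. Hyperedges of level $j$ have multiplicity $w_j=q^{h-j}$. Thus

$$J_a(x)=\|x-a\|^2+\sum_{j=0}^hw_j\mathcal E_j(x),\qquad\mathcal E_j(x)=\sum_{e\text{ of level }j}\ \max_{v,v'\in e}(x_v-x_{v'})^2.$$

Let $T$ be as in the theorem, so that $C\ge1$. For a label vector $a$, comparison with $x=0$ gives $\|Ta-a\|^2\le C\|a\|^2$, and hence $\|Ta\|^2\le4C\|a\|^2$. Define

$$\mathcal M_j(x)=\sum_{e\text{ of level }j}\max_{v\in e}x_v^2.$$

On a hyperedge, the largest absolute value is at most the smallest absolute value plus the range. So $\mathcal M_j(x)\le2\mathcal E_j(x)+2\|x\|^2/k$, and every label vector satisfies

$$\mathcal M_j(Ta)\le\frac{2CJ_a^*}{w_j}+\frac{8C\|a\|^2}{k}.\tag{9}$$

For $0\le j\le h$, let $t_j(v)$ be the sum of $T_{vv'}$ over all $v'$ that agree with $v$ in blocks $j+1,\dots,h+1$.

### C.2 Bounding the Increments

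**Lemma C.1.** For $j\in[h]$, one has $\|t_j-t_{j-1}\|^2\le36Cq^3N/k$.

*Proof.* Draw $z\in\mathbb F_q^{r_j}$, $b_0\in\mathbb F_q$ and $b\in\mathbb F_q^h$ uniformly and independently. Draw also an independent uniform sign for each value of $(v_{j+1},\dots,v_{h+1})$, and write $\tau(v)$ for the sign belonging to $v$. Let

$$a_v=\tau(v)\cdot\mathbb 1\left[v_j^Tz=b_0\ \text{ and }\ Y_j(v)z=b\right].$$

Supports of this form are the standard small non-expanding sets of the shortcode graph [19].

*An upper bound.* Each entry is nonzero with probability $1/(qk)$, so $\mathbb E\|a\|^2=N/(qk)$. Consider a hyperedge of level $i$.

- If $i\le j-2$, then $a$ is constant on it.
- If $i=j-1$, then $v_{j+1}$ is fixed on it. A nonzero entry requires $U_jz+\theta_jb_0=b$, which has probability $1/k$.
- If $i\ge j$, then $v_j$ and $Y_j(v)$ are fixed on it. It contains a nonzero entry with probability $1/(qk)$.

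Comparison with $x=a$ therefore gives

$$\mathbb EJ_a^*\le\frac{4N}{k^2}\sum_{i\ge j-1}w_i\le\frac{8qw_jN}{k^2}.$$

By (9) and $q\ge2$,

$$\mathbb E\mathcal M_j(Ta)\le18CqN/k^2.\tag{10}$$

*A lower bound.* For a vertex $v$, let $\mathcal A_v$ be the event that

$$b=U_jz+\theta_jb_0\qquad\text{and}\qquad b_0\ne v_j^Tz.$$

Its probability is $(1-1/q)/k\ge1/(2k)$. On $\mathcal A_v$ we have $\theta_j=(b-Y_j(v)z)/(b_0-v_j^Tz)$. Along a hyperedge of level $j$, the right side is constant while $\theta_j$ takes distinct values. So the events $\mathcal A_v$ are disjoint along such a hyperedge.

Conditional on $\mathcal A_v$, the vector $z$ is uniform and $b_0-v_j^Tz$ is an independent nonzero scalar. Suppose that $v'$ agrees with $v$ in all blocks after the $j$-th. Then $\tau(v')=\tau(v)$, and on $\mathcal A_v$ the entry $a_{v'}$ is nonzero exactly when

$$(v'_j-v_j)^Tz=b_0-v_j^Tz.$$

This has conditional probability $1/q$ if $v_j'\ne v_j$, and $0$ otherwise. For every other $v'$, the sign $\tau(v')$ is independent of $\tau(v)$. Consequently

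$$\mathbb E\left[\tau(v)(Ta)_v\mid\mathcal A_v\right]=\frac{t_j(v)-t_{j-1}(v)}q.$$

By disjointness and Jensen's inequality,

$$\mathbb E\mathcal M_j(Ta)\ge\sum_v\mathbb E\left[\mathbb 1_{\mathcal A_v}(Ta)_v^2\right]\ge\frac{\|t_j-t_{j-1}\|^2}{2kq^2}.$$

Combining this with (10) proves the lemma. ∎

### C.3 Completing the Proof

First let $a$ be the indicator of a vertex $v$. Then $J_a^*\le1$ and $w_0=k$, so (9) gives $t_0(v)^2=T_{vv}^2\le10C/k$. Hence $\|t_0\|^2\le10CN/k$.

Next draw an independent uniform sign for each value of $v_{h+1}$, and let $a_v$ be the sign belonging to $v$. Only hyperedges of level $h$ can be cut, and $w_h=1$, so $J_a^*\le4N/k$. Since $\mathbb E[a_v(a-Ta)_v]=1-t_h(v)$, Jensen's inequality gives

$$\|\mathbf 1-t_h\|^2\le\mathbb E\|a-Ta\|^2\le4CN/k.$$

These two bounds and Lemma C.1 yield

$$\sqrt N\le\|t_0\|+\sum_{j=1}^h\|t_j-t_{j-1}\|+\|\mathbf 1-t_h\|\le6(h+2)\sqrt{Cq^3N/k}.$$

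As $q^3=k^{3/h}$, the theorem follows. ∎

## D Proof of Theorem 6.1

Write $a=\Lambda g$, where $g$ is a standard Gaussian vector and $\Lambda$ is injective. For a square-integrable vector-valued function $\Phi$ of $g$, let $\mathcal R\Phi=\sum_ig_i\,\mathbb E[g_i\Phi]$. On scalar functions, $\mathcal R$ is an orthogonal projection in $L_2$. Pisier's inequality [18] states that, for values in any $n$-dimensional normed space,

$$\mathbb E\|\mathcal R\Phi\|^2\le C_0\log^2(n+1)\,\mathbb E\|\Phi\|^2,$$

where $C_0$ is an absolute constant.

Let $x^*$ be the minimizer of $J_a$. It is continuous in $a$, and it is square integrable because $\|x^*-a\|_W\le\|a\|_W$. The vector $\mathcal Rx^*$ is linear in $g$, so it equals $Ta$ for some matrix $T$. Since $Ta-a=\mathcal R(x^*-a)$,

$$\mathbb E\|Ta-a\|_W^2\le\mathbb E\|x^*-a\|_W^2.$$

For symmetric $F_r$, the function $f_r$ is a norm on $X_r$. Applying Pisier's inequality to $\Pi_rA_rx^*$ and summing over $r$ proves the first claim.

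For a hyperedge cut, $f_r(A_rTa)^2$ is the largest of at most $k^2$ squared centered Gaussian variables. Each is the projection under $\mathcal R$ of a weighted difference of two entries of $x^*$, so its variance is at most $\mathbb Ef_r(A_rx^*)^2$. The Gaussian tail bound and a union bound give $\mathbb Ef_r(A_rTa)^2\le O(\log k)\,\mathbb Ef_r(A_rx^*)^2$.

For the lower bound, take one hyperedge of size $k$, a standard Gaussian input, and $W=\beta I$ with $\beta=(\ln k)/k$. The function $T\mapsto\mathbb EJ_a(Ta)$ is convex and invariant under conjugation by permutations. It therefore suffices to consider $T=t\Pi+t'(I-\Pi)$, for which

$$\mathbb EJ_a(Ta)\ge(1-t)^2\beta(k-1)+t^2\,\mathbb Ef(a)^2=\Omega(\log k).$$

On the other hand, clip each entry of $a$ to $[-\tau,\tau]$, where $\tau^2=2\ln\ln k$. Since $\mathbb E(|a_i|-\tau)_+^2\le e^{-\tau^2/2}$, this gives

$$\mathbb EJ_a^*\le\beta ke^{-\tau^2/2}+4\tau^2=1+8\ln\ln k.\qquad∎$$
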